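# Robust Subspace Approximation in a Stream, in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Given points $a_1,\dots,a_n\in\mathbb R^d$ and a norm $X$, we seek a $k$-dimensional subspace $F$ minimizing $\sum_i \operatorname{dist}_X(a_i,F)$. For the Euclidean norm, Levin, Sevekari and Woodruff found a $(1+\epsilon)$-approximation in a turnstile stream using $d\operatorname{poly}(k\log(nd)/\epsilon)$ space. We determine the Banach spaces whose finite-dimensional subspaces admit such an algorithm: they are exactly the spaces of finite cotype.

If the cotype index $q$ is finite, the space complexity is $d\,k^{q/2\pm O(1)}$, up to factors polynomial in $\log(nd)/\epsilon$. This covers the $\ell_p$ and Schatten-$p$ norms for all $1\le p<\infty$. If $q=\infty$, the best ratio attainable in $d\operatorname{poly}(k\log(nd))$ space is $\sqrt k$, up to a factor $O(\log d)$. For $k=1$ the threshold is then exactly $2$, and any smaller ratio requires $\Omega(d^2)$ bits. All upper bounds come from one oblivious $0/1$ sketch, and the norm is needed only after the stream has ended.

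## 1 Introduction

Fitting a subspace by the sum of distances is a standard way to limit the influence of outliers. Let $A$ be the matrix with rows $a_1,\dots,a_n$, and let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space. Define

$$\operatorname{cost}(F)=\sum_i\min_{y\in F}\|a_i-y\|,\qquad \Delta^*=\min_{\dim F\le k}\operatorname{cost}(F).$$

An algorithm has *ratio* $\alpha$ if it returns a subspace $F$ of dimension at most $k$ with $\operatorname{cost}(F)\le\alpha\Delta^*$.

For the Euclidean norm, Clarkson and Woodruff [7] proved NP-hardness and gave an input sparsity time approximation scheme. Levin, Sevekari and Woodruff [10] showed that a $(1+\epsilon)$-approximation can be recovered from $ZA$, where $Z$ is oblivious and has $\operatorname{poly}(k\log(nd)/\epsilon)$ rows. Later work gave turnstile adaptive sampling [13] and nearly optimal coresets [25, 12], again for Euclidean distances. When $X=\ell_1$, the problem is entrywise $\ell_1$ low rank approximation. For it, [21] gave a turnstile algorithm with ratio $\operatorname{poly}(k\log(nd))$, and [4] gave an approximation scheme.

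These arguments use orthogonal projections, or reduce the cost to a sum over columns. Neither tool is available in a general norm, such as the nuclear norm when the points are matrices. Yet a sketch $ZA$ only adds points together, which makes sense in every normed space. We ask which property of the norm makes such a sketch work.

**Our Contributions.** The property is finite cotype. Equivalently, by the Maurey–Pisier theorem, the space does not contain almost isometric copies of $\ell_\infty^m$ for every $m$. The table gives our bounds for norms inherited from an infinite-dimensional Banach space of cotype index $q$. The upper bounds omit factors polynomial in $\log(nd)/\epsilon$. Section 3 has the precise statements.

| Cotype index | Upper bound | Lower bound |
|---|---|---|
| $q<\infty$ | ratio $1+\epsilon$ in space $d\,k^{q/2+O(1)}$ | any constant ratio needs $\Omega(d\,k^{q/2-1})$ |
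| $q=\infty$ | ratio $O(\sqrt k)$ in space $d\,k^{O(1)}$ | ratio $o(\sqrt k/\log d)$ needs $\Omega(d^2/k^2)$ |
| $q=\infty$, $k=1$ | ratio $2+\epsilon$ in space $d$ | ratio $2-\epsilon$ needs $\Omega_\epsilon(d^2)$ |

The closest classification we know is that of Andoni, Krauthgamer and Razenshteyn [3], who characterized the norms with constant-size sketches for estimating distances. The class here is larger. For example, it contains the nuclear norm and $\ell_p$ for $2<p<\infty$.

Our results concern space and communication. The decoder enumerates a list whose size is exponential in the number of sketch rows, so it does not match the Euclidean running time of [10]. The lower bounds allow unlimited computation.

*Streaming Model.* The matrix $A$ starts at zero and receives additive integer updates to single entries. An algorithm makes one pass and is charged for the memory it keeps during the stream. Each row of our $Z$ is described by one pairwise independent hash function, so an update costs one hash evaluation per row.

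*Distributed Model.* If several machines hold matrices that sum to $A$, each can send its sketch to a coordinator in one round. Our lower bounds are proved for one-way communication, so they also apply to such protocols.

## 2 Notation and Terminology

Vectors are row vectors. We write $\|\cdot\|$ for the norm of $X$, $\|\cdot\|_*$ for its dual, and $\|W\|_{X,1}=\sum_i\|W_{i*}\|$. The symbols $\sigma_j$ denote independent uniform signs. We assume $1\le k\le d$ and $0<\epsilon\le1/6$. In the upper bounds we may also assume $k\le n$.

**Precision.** The entries of $A$ are integers of magnitude at most $\operatorname{poly}(nd)$, and $\|\cdot\|$ is within a factor $\operatorname{poly}(nd)$ of $\|\cdot\|_2$. By John's theorem, every $d$-dimensional normed space has such coordinates.

If $\Delta^*>0$, then $A$ has a nonzero integer minor of order $k+1$. Its $(k+1)$-st singular value is therefore at least $\|A\|_F^{-k}$, and this singular value is a lower bound on the Euclidean optimum. So for a known $b=O(k\log(nd))$,

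$$\Delta^*=0\qquad\text{or}\qquad \|A\|_{X,1}\le2^b\Delta^*.\tag{1}$$

**Definition 2.1** (Cotype). *Let $2\le q\le\infty$ and $1/q+1/q'=1$. Let $C_q(X)$ and $\tau_q(X)$ be the least constants such that, for all finite sequences $x_j\in X$ and $g_j\in X^*$,*

$$\big\|(\|x_j\|)_j\big\|_q\le C_q(X)\Big(\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|^2\Big)^{1/2},\qquad \mathbb E\Big\|\sum_j\sigma_jg_j\Big\|_*\le\tau_q(X)\,\big\|(\|g_j\|_*)_j\big\|_{q'}.$$

*The cotype index of a Banach space $Y$ is $q_Y=\inf\{q:C_q(Y)<\infty\}$. A norm on $\mathbb R^d$ comes from $Y$ if it is isometric to a subspace of $Y$.*

Every norm has $\tau_\infty(X)=1$ and, by John's theorem, $\tau_2(X)\le\sqrt d$. Also $\tau_q(\ell_q^d)=1$. The spaces $\ell_p$ and Schatten-$p$ have cotype index $\max(2,p)$; see [15, 23].

**Fact 2.1** (Pisier [16]; see [15]). *If $\dim X=d$, then $\tau_q(X)=O(C_q(X)\log(d+1))$.*

**Fact 2.2** (Maurey and Pisier [14]). *Let $Y$ be infinite-dimensional. For every $d$ and $\delta>0$, some norm on $\mathbb R^d$ that comes from $Y$ satisfies $\|x\|_{q_Y}\le\|x\|\le(1+\delta)\|x\|_{q_Y}$ for all $x$.*

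**Fact 2.3** (Lewis [11]). *Let $v$ be a random vector whose support is finite and spans $\mathbb R^k$. After an invertible linear change of coordinates, $\mathbb E\,[v^\mathsf Tv/\|v\|_2]=I$, where the ratio is zero if $v=0$.*

In these coordinates $\mathbb E\|v\|_2=k$. The Cauchy–Schwarz inequality then gives

$$\|y\|_2\le\mathbb E|\langle v,y\rangle|\le\sqrt k\,\|y\|_2.\tag{2}$$

Apply this to a uniformly random row of a rank-$k$ matrix $U\in\mathbb R^{n\times k}$. We obtain numbers $s_i\ge0$ with $\sum_is_i=k$ such that

$$|\langle U_{i*},y\rangle|\le s_i\|Uy^\mathsf T\|_1\quad\text{for all }i\text{ and }y.\tag{3}$$

**Fact 2.4** (Matrix Chernoff bound [24]). *Let $\Sigma$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\kappa$, with $\mathbb E\Sigma=\mu I$. Then $\Sigma\succeq\mu I/2$ except with probability at most $k\,e^{-\mu/(8\kappa)}$.*

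**Definition 2.2** (Tensor norms). *For $W,G\in\mathbb R^{k\times d}$, let*

$$\|W\|_\wedge=\inf\Big\{\sum_t\|y_t\|_2\|x_t\|:W=\sum_ty_t^\mathsf Tx_t\Big\},\qquad\|G\|_\vee=\max_{\|y\|_2=1}\|yG\|_*.$$

The definitions give $|\langle G,W\rangle|\le\|G\|_\vee\|W\|_\wedge$ and $\|W\|_\wedge\le\|W\|_{X,1}\le\sqrt k\,\|W\|_\wedge$.

Suppose that $\Sigma=\sum_tc_t\,v_t^\mathsf Tv_t/\|v_t\|_2\succeq\mu I$, with $c_t\ge0$ and $\mu>0$. Expanding $W=\Sigma^{-1}\Sigma W$ shows that

$$\|W\|_\wedge\le\mu^{-1}\sum_tc_t\|v_tW\|.\tag{4}$$

**Definition 2.3** (Subset sketch). *Let $L=O(\log(n/\epsilon))$ be the least positive integer with $2^L\ge128nL/\epsilon^2$. To draw one row, choose a uniform level $\lambda\in[L]$. Then choose $R\subseteq[n]$ by including the indices pairwise independently, each with probability $2^{-\lambda}$. The row $z$ is the indicator vector of $R$. A subset sketch has independent rows of this kind.*

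A row is stored in $O(L)$ bits as its level and an affine map over $\mathbb F_{2^L}$. Subsampling at geometric rates is a standard technique [9], and is also used in [10].

## 3 Algorithm Overview

Write an optimal approximation to $A$ as $UV^*$, where $U$ has $k$ columns. If $U$ were known, we would face the convex problem $\min_V\|A-UV\|_{X,1}$. We could try to solve it from an importance sample of the rows. There are three obstacles.

First, we know neither $U$ nor the importance of any row. Section 4.1 shows that the rows of a subset sketch form an almost unbiased importance sample, once some of them are discarded and the others rescaled. The decoder guesses which rows to discard, and it guesses the corresponding rows of $ZU$. The idea of guessing a sketch of the left factor is taken from [4].

Second, the minimizer on a sample can overfit. A union bound over $V$ costs a factor $d$ in the sample size. Empirical minimization can fail for convex Lipschitz losses even in Hilbert space [18]. Mirror descent avoids this, but it relies on uniform convexity [22], which finite cotype does not imply.

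We instead minimize on every subset of the sample and average the minimizers. This is a form of bagging [6]. Soloff, Barber and Willett [20] showed that bagging stabilizes arbitrary bounded algorithms. Section 4.3 gives a related inequality for convex losses, which bounds the overfitting by a single Rademacher sum in the dual norm. This is the only place where the geometry of $X$ matters.

Third, we must recognize a good guess. Section 5 estimates the cost of every candidate from an independent subset sketch.

For an accuracy parameter $h\ge1$ and a large absolute constant $C$, set

$$B=\frac{18k^{3/2}L}{\epsilon},\qquad \gamma=\frac{\epsilon\,2^{-b}}{6k},$$

$$m=\Big\lceil Bh+\frac{CkB^2}{\epsilon^2}\log\frac B\gamma\Big\rceil,\qquad m'=\Big\lceil\frac{CL^4}{\epsilon^4}\,mk\log\frac B\gamma\Big\rceil.$$

---

**Algorithm 1** HALFAVERAGE

**Input:** pairs $(\tilde v_j,\zeta_j)\in\mathbb R^k\times\mathbb R^d$ for $j\in[m-1]$

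1. For each $T\subseteq[m-1]$, let $V_T\in\mathbb R^{k\times d}$ minimize $\sum_{j\in T}\big(\|\zeta_j-\tilde v_jV\|+\gamma\|V\|_{X,1}\big)$. Break ties by a fixed rule that sees only the sequence of pairs in $T$. Set $V_\emptyset=0$.
2. **Return** the average of $V_T$ over all $T$.

---

**Algorithm 2** ANYNORMAPPROX

**Input:** $A$ as a stream, followed by the norm $X$

1. Draw independent subset sketches $Z_1$ and $Z_2$ with $m-1$ and $m'$ rows. Let $z_j$ and $\lambda_j$ be the rows and levels of $Z_1$.
2. Maintain $Z_1A$ and $Z_2A$ during the stream.
3. Start a list $\mathcal L$ with the spans of all sets of at most $k$ rows of $Z_1A$.
4. For every choice of $\omega_j\in\{0,L2^{\lambda_j}\}$ and $\tilde v_j\in\gamma\mathbb Z^k\cap[-B,B]^k$, for $j\in[m-1]$, run HALFAVERAGE on the pairs $(\tilde v_j,\omega_jz_jA)$. Add the row span of its output to $\mathcal L$.
5. Estimate the cost of each $F\in\mathcal L$ from $Z_2A$. // as in Thm. 5.1
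6. **Return** the subspace with the smallest estimate.

---

**Theorem 3.1** (One sketch for all norms). *Algorithm 2 uses $h\operatorname{poly}(k\log(nd)/\epsilon)$ sketch rows, where the polynomial is universal. For every matrix $A$, norm $X$ and $q\in[2,\infty]$, with probability at least $9/10$ it has ratio*

$$1+O\big(\epsilon+\sqrt k\,\tau_q(X)\,h^{-1/q}\big).$$

*If $k=1$, it also has ratio $2+O(\epsilon)$ with probability at least $9/10$. The implied constants are absolute.*

*Proof.* The number of rows is $m-1+m'$. The following statements are proved in the next two sections.

1. With probability at least $19/20$, some member of $\mathcal L$ has the stated ratio (Theorem 4.1).
2. With probability at least $19/20$, every $F\in\mathcal L$ has an estimate between $\operatorname{cost}(F)/(1+\epsilon)$ and $\operatorname{cost}(F)/(1-\epsilon)$. This is Theorem 5.1 for the seminorm $\operatorname{dist}_X(\cdot,F)$, with a union bound. The union bound applies because $\mathcal L$ is independent of $Z_2$ and $\log|\mathcal L|=O(mk\log(B/\gamma))$.

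When both hold, the selection loses a factor of at most $(1+\epsilon)/(1-\epsilon)$. $\square$

Taking $h=1$ and $q=\infty$ gives ratio $O(\sqrt k)$ in every norm. Taking $h=kd/\epsilon^2$ and $q=2$ gives ratio $1+O(\epsilon)$ in every norm, in $d^2\operatorname{poly}(k\log(nd)/\epsilon)$ space.

**Theorem 3.2** (Lower bounds). *There is an absolute constant $C_0$ such that the following hold for one-pass turnstile algorithms with success probability at least $2/3$.*

*(a) Let $2\le q\le\infty$ and $p=\min(q,\log_2d)$. Suppose that $d\ge C_0kn$ and $n^{1/q}\le\sqrt k/(72\alpha p)$. Then ratio $\alpha$ for $n$ points in $\ell_q^d$ requires $\Omega(nd/k)$ bits.*

*(b) For $k=1$ and fixed $\delta\in(0,1)$, ratio $2-\delta$ in $\ell_\infty^d$ requires $\Omega_\delta(d^2)$ bits, even with $n\le d$.*

We prove this in Section 6. Together, the two theorems give the classification.

**Theorem 3.3** (Classification). *Let $Y$ be an infinite-dimensional Banach space and let $q=q_Y$. Consider the worst case over norms on $\mathbb R^d$ that come from $Y$.*

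*(a) If $q<\infty$, then ratio $1+\epsilon$ is attainable with*

$$O_Y(1)\cdot d\,k^{q/2+O(1)}\,(\log(nd)/\epsilon)^{q+O(1)}$$

*bits, where the $O(1)$ terms in the exponents are absolute. Any constant ratio $\alpha$ requires $\Omega_{q,\alpha}(d\,k^{q/2-1})$ bits, for all large $k$ and all $d\ge C_0k^{q/2+1}$.*

*(b) If $q=\infty$, then ratio $O(\sqrt k)$ is attainable with $d\operatorname{poly}(k\log(nd))$ bits. For $d\ge C_0k$, any ratio at most $\sqrt k/(144\log_2d)$ requires $\Omega(d^2/k^2)$ bits.*

*(c) If $q=\infty$ and $k=1$, then ratio $2+\epsilon$ is attainable with $d\operatorname{poly}(\log(nd)/\epsilon)$ bits, and ratio $2-\epsilon$ requires $\Omega_\epsilon(d^2)$ bits.*

*In particular, ratio $1+\epsilon$ is attainable in $d\operatorname{poly}(k\log(nd)/\epsilon)$ space if and only if $Y$ has finite cotype.*

*Proof.* For the upper bound in (a), note that $C_{q+1}(X)\le C_{q+1}(Y)<\infty$. Fact 2.1 gives $\tau_{q+1}(X)\le\tau$ for some $\tau=O_Y(\log(d+1))$. Apply Theorem 3.1 with exponent $q+1$ and $h=(\sqrt k\,\tau/\epsilon)^{q+1}$, and rescale $\epsilon$. The other upper bounds follow with $h=1$.

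For the lower bounds, use the norm given by Fact 2.2. Ratio $\alpha$ in this norm implies ratio $(1+\delta)\alpha$ in $\ell_q^d$.

- For (a), take $\delta=1$ and $n=\lfloor(\sqrt k/(144\alpha q))^q\rfloor$ in Theorem 3.2(a).
- For (b), take $\delta=1$ and $n=\lfloor d/(C_0k)\rfloor$ in Theorem 3.2(a).
- For (c), take $\delta=\epsilon/4$. Then $(1+\delta)(2-\epsilon)\le2-\epsilon/2$, and Theorem 3.2(b) applies. $\square$

## 4 Constructing Candidates

**Theorem 4.1.** *Let $\beta=\sqrt k\,\tau_q(X)h^{-1/q}$. With probability at least $19/20$, some $F\in\mathcal L$ has $\operatorname{cost}(F)\le(1+O(\epsilon+\beta))\Delta^*$. If $k=1$, the same statement holds with the factor $2+O(\epsilon)$.*

### 4.1 Weighting the Rows of the Sketch

For a vector $\pi\in\mathbb R^n$, write $\pi(R)=\sum_{i\in R}\pi_i$.

**Lemma 4.1.1.** *Suppose that $\sum_i\pi_i\le1$ and every $\pi_i\ge1/(3n)$. There is a function $\omega=\omega(\lambda,R)\in\{0,L2^\lambda\}$ with two properties.*

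1. *We always have $\omega\,\pi(R)\le3L/\epsilon$.*
2. *For every seminorm $N$ on a vector space and all vectors $x_1,\dots,x_n$ in it,*

$$(1-3\epsilon)\sum_iN(x_i)\le\mathbb E\Big[\omega\,N\Big(\sum_{i\in R}x_i\Big)\Big]\le(1+\epsilon)\sum_iN(x_i).$$

*Proof.* Choose $\lambda(i)$ so that $p_i=2^{-\lambda(i)}$ lies in $(\epsilon\pi_i/2,\epsilon\pi_i]$. Then $\lambda(i)\in[L]$ and $\sum_ip_i\le\epsilon$.

Say that $i$ *owns* $(\lambda,R)$ if $\lambda=\lambda(i)$, $i\in R$, and $\pi(R\setminus\{i\})\le\pi_i/2$. There is at most one owner. Set $\omega=L2^\lambda$ if there is an owner, and $\omega=0$ otherwise. If $i$ is the owner, then $\omega\le2L/(\epsilon\pi_i)$ and $\pi(R)\le3\pi_i/2$. This proves the first property.

Let $\mathbb E_i$ denote expectation conditioned on $\lambda=\lambda(i)$ and $i\in R$. This event has probability $p_i/L$. Writing $x_R=\sum_{i\in R}x_i$, we get

$$\mathbb E[\omega N(x_R)]=\sum_i\mathbb E_i\big[\mathbf 1\{i\text{ is the owner}\}\,N(x_R)\big].$$

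Under this conditioning, each other index lies in $R$ with probability $p_i$. By Markov's inequality, $i$ fails to be the owner with probability at most $2p_i/\pi_i\le2\epsilon$. By the triangle inequality,

$$\mathbb E_i|N(x_R)-N(x_i)|\le p_i\sum_jN(x_j).$$

Summing over $i$ proves the second property. $\square$

### 4.2 Reduction to Regression

Write $A=UV^*+E$, where $U\in\mathbb R^{n\times k}$ has rank $k$ and $\|E\|_{X,1}=\Delta^*$. With $s_i$ as in (3), put

$$\pi_i=\frac13\Big(\frac{s_i}k+\frac{\|E_{i*}\|}{\Delta^*}+\frac1n\Big).$$

Omit the middle term if $\Delta^*=0$. Take $\omega$ from Lemma 4.1.1. For a random sketch row $z$, define

$$v=\omega zU,\qquad\zeta=\omega zA,\qquad\eta=\omega zE=\zeta-vV^*.$$

The lemma gives $\mathbb E|\langle v,y\rangle|\ge\frac12\|Uy^\mathsf T\|_1$ for all $y$, so the support of $v$ spans $\mathbb R^k$. Replace $(U,V^*)$ by $(UQ,Q^{-1}V^*)$, choosing $Q$ so that $v$ is in the position of Fact 2.3. Inequality (3) still holds with the same $s_i$. These choices depend on the distribution of a sketch row, but not on the rows actually drawn.

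**Lemma 4.2.1.** *Let $\mathcal R(V)=\mathbb E\|\zeta-vV\|$.*

1. *For every $V$, $\operatorname{cost}(\operatorname{RowSpan}V)\le\|A-UV\|_{X,1}\le\mathcal R(V)/(1-3\epsilon)$.*
2. *We have $\mathbb E\|\eta\|\le(1+\epsilon)\Delta^*$. Moreover, $\|\eta\|\le B\Delta^*$ and $\|v\|_2\le B$ always hold.*
3. *If $\Delta^*>0$, then $2\gamma\|V^*\|_{X,1}\le\epsilon\Delta^*$.*

*Proof.* Apply Lemma 4.1.1 to the rows of $A-UV$ and of $E$. This gives part 1 and the bound on $\mathbb E\|\eta\|$.

Next, $\|\eta\|\le3\omega\pi(R)\Delta^*\le B\Delta^*$. For a unit vector $y$, inequalities (3) and (2) give

$$|\langle v,y\rangle|\le3k\,\omega\pi(R)\,\|Uy^\mathsf T\|_1\le\frac{9kL}\epsilon\cdot2\sqrt k=B.$$

For part 3, note that $\|UV^*\|_{X,1}\le\|A\|_{X,1}+\Delta^*\le2\|A\|_{X,1}$. By (4), Lemma 4.1.1 and (1),

$$\|V^*\|_{X,1}\le\sqrt k\,\mathbb E\|vV^*\|\le(1+\epsilon)\sqrt k\,\|UV^*\|_{X,1}\le3\sqrt k\,2^b\Delta^*.$$

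The claim follows from the choice of $\gamma$. $\square$

### 4.3 Averaging over Half-Samples

In the next lemma, the points $V_T$ are arbitrary.

**Lemma 4.3.1.** *Let $f_1,\dots,f_m$ be real convex functions on $\mathbb R^{k\times d}$, and let a point $V_T$ be given for each $T\subseteq[m]$. Draw $T$ uniformly, and put $\sigma_j=1$ if $j\in T$ and $\sigma_j=-1$ otherwise. Let $V^{(j)}=\mathbb E[V_T\mid j\notin T]$, and let $G_j$ be a subgradient of $f_j$ at $V^{(j)}$. Then for every fixed $V^*$,*

$$\sum_jf_j(V^{(j)})\le2\,\mathbb E\sum_{j\in T}f_j(V_T)-2\,\mathbb E\Big\langle\sum_j\sigma_jG_j,\;V_T-V^*\Big\rangle.$$

*Proof.* For every $T$, convexity gives

$$f_j(V^{(j)})\le f_j(V_T)-\langle G_j,V_T-V^{(j)}\rangle.$$

Average this over the sets $T$ that contain $j$. Since $\mathbb E\sigma_j=0$,

$$\mathbb E[V_T\mid j\in T]-V^{(j)}=2\,\mathbb E[\sigma_jV_T]=2\,\mathbb E[\sigma_j(V_T-V^*)].$$

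Now sum over $j$. $\square$

The subgradients $G_j$ do not depend on $T$. The last term therefore involves a Rademacher sum of fixed vectors, however badly each $V_T$ overfits its own subset.

Let $(v_j,\zeta_j,\eta_j)$ be the copy of $(v,\zeta,\eta)$ determined by row $j$ of $Z_1$. Obtain $\tilde v_j$ by rounding each coordinate of $v_j$ toward zero to a multiple of $\gamma$. The pairs $(\tilde v_j,\zeta_j)$ form one of the guesses in Algorithm 2. Let $\hat V$ be the output of HALFAVERAGE on this guess.

**Lemma 4.3.2.** *If $\Delta^*>0$, then $\mathbb E\,\mathcal R(\hat V)\le(1+O(\epsilon+\beta))\Delta^*$.*

*Proof.* Add an independent $m$-th copy for the analysis. Define $V_T$ for every $T\subseteq[m]$ by the rule in Algorithm 1, and let $f_j(V)=\|\zeta_j-v_jV\|$.

The point $V^{(j)}$ of Lemma 4.3.1 is the output of HALFAVERAGE on all pairs except the $j$-th. It has the distribution of $\hat V$ and is independent of $f_j$. Hence

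$$\mathbb E\,\mathcal R(\hat V)=\mathbb E\,\frac1m\sum_jf_j(V^{(j)}).$$

*Applying the averaging inequality.* Let $\tilde f_j(V)=\|\zeta_j-\tilde v_jV\|+\gamma\|V\|_{X,1}$. Since $\|(v_j-\tilde v_j)V\|\le\gamma\|V\|_{X,1}$, we have

$$f_j(V)\le\tilde f_j(V)\le f_j(V)+2\gamma\|V\|_{X,1}.$$

Comparing $V_T$ with $V^*$ and using Lemma 4.2.1 gives

$$\sum_{j\in T}f_j(V_T)\le\sum_{j\in T}\tilde f_j(V_T)\le\sum_{j\in T}\big(\|\eta_j\|+\epsilon\Delta^*\big).\tag{5}$$

Choose subgradients of the form $G_j=v_j^\mathsf Tg_j$ with $\|g_j\|_*\le1$. Put

$$D=\frac1m\sum_j\big(\|\eta_j\|+\epsilon\Delta^*\big),\qquad G=\frac1m\sum_j\sigma_jv_j^\mathsf Tg_j,\qquad W_T=V_T-V^*.$$

Neither $D$ nor the $g_j$ depend on $T$, and $\mathbb ED\le(1+2\epsilon)\Delta^*$. Lemma 4.3.1 and (5) give

$$\mathbb E\,\mathcal R(\hat V)\le\mathbb ED+2\,\mathbb E\big[\|G\|_\vee\|W_T\|_\wedge\big].\tag{6}$$

*Two likely events.* Fix a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ with $|\mathcal N|\le5^k$. Define the events

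$$\mathcal E_1:\ \frac1m\sum_{j\in[m]}|\langle v_j,y\rangle|\le2\sqrt k\ \text{ for all }y\in\mathcal N,\qquad\mathcal E_2:\ \frac1m\sum_{j\in T}\frac{v_j^\mathsf Tv_j}{\|v_j\|_2}\succeq\frac14I.$$

By (2) and Hoeffding's inequality, $\mathcal E_1$ fails with probability at most $5^ke^{-2mk/B^2}$. By Fact 2.4, $\mathcal E_2$ fails with probability at most $ke^{-m/(16B)}$, over the sample and $T$. By the choice of $m$, these two probabilities sum to at most $\epsilon\gamma/B^2$.

We always have $\|G\|_\vee\le B$. The second inequality in (5) gives $\gamma\|V_T\|_{X,1}\le(B+\epsilon)\Delta^*$, so we always have $\|W_T\|_\wedge\le2B\Delta^*/\gamma$. The outcomes outside $\mathcal E_1\cap\mathcal E_2$ therefore contribute at most $4\epsilon\Delta^*$ to the last term of (6).

*Bounding $W_T$.* By (5) and the triangle inequality,

$$\sum_{j\in T}\|v_jW_T\|\le\sum_{j\in T}\big(f_j(V_T)+\|\eta_j\|\big)\le2mD.$$

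On $\mathcal E_2$, inequality (4) now gives $\|W_T\|_\wedge\le8D$.

*Bounding $G$.* Fix a sample that satisfies $\mathcal E_1$, so that only the signs remain random. For $y\in\mathcal N$, put $t_j=\langle v_j,y\rangle/m$. Then $\|t\|_1\le2\sqrt k$ and $\|t\|_\infty\le B/m\le1/h$. Consequently,

$$\mathbb E_\sigma\|yG\|_*\le\tau_q(X)\|t\|_{q'}\le\tau_q(X)\|t\|_1^{1-1/q}\|t\|_\infty^{1/q}\le2\beta.$$

Changing one sign changes $\|yG\|_*$ by at most $2B/m$. By the bounded differences inequality, $\|yG\|_*$ is subgaussian about its mean with variance proxy $B^2/m$. Taking the maximum over the net gives

$$\mathbb E_\sigma\|G\|_\vee\le2\,\mathbb E_\sigma\max_{y\in\mathcal N}\|yG\|_*\le4\beta+4B\sqrt{k/m}\le4\beta+\epsilon.$$

Substituting these bounds into (6) yields

$$\mathbb E\,\mathcal R(\hat V)\le\big(1+16(4\beta+\epsilon)\big)\,\mathbb ED+4\epsilon\Delta^*\le(1+O(\epsilon+\beta))\Delta^*.\qquad\square$$

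### 4.4 The List Contains a Good Subspace

*Proof of Theorem 4.1.* Suppose first that $\Delta^*=0$. By Fact 2.4, the vectors $v_1,\dots,v_{m-1}$ span $\mathbb R^k$ with probability at least $19/20$. The vectors $\zeta_j=v_jV^*$ then span the row space of $A$. Step 3 of Algorithm 2 puts this space in $\mathcal L$.

Now suppose that $\Delta^*>0$. The random variable $\operatorname{cost}(\operatorname{RowSpan}\hat V)-\Delta^*$ is nonnegative. By Lemmas 4.2.1 and 4.3.2, its mean is $O(\epsilon+\beta)\Delta^*$. Markov's inequality proves the first assertion.

For $k=1$, we adapt the familiar argument that some data point spans a $2$-approximate line [19]. Here $\mathbb E|v|=1$, so Lemma 4.1.1 gives $\|U\|_1\le1/(1-3\epsilon)$. By Hoeffding's inequality, with probability at least $19/20$,

$$\sum_{j<m}|v_j|\ge(1-\epsilon)(m-1)\qquad\text{and}\qquad\sum_{j<m}\|\eta_j\|\le(1+2\epsilon)(m-1)\Delta^*.$$

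Some $j$ with $v_j\ne0$ then satisfies $\|\eta_j\|/|v_j|\le(1+O(\epsilon))\Delta^*$. Put $V=\zeta_j/v_j=V^*+\eta_j/v_j$. Then

$$\|A-UV\|_{X,1}\le\Delta^*+\|U\|_1\frac{\|\eta_j\|}{|v_j|}\le(2+O(\epsilon))\Delta^*.$$

The line spanned by $V$ is added to $\mathcal L$ in Step 3. $\square$

## 5 Selecting a Candidate

It is known that a sum of arbitrary norms can be estimated from a linear sketch [1, 2]. We include a short proof for the subset sketch, with the failure probability that we need.

**Theorem 5.1.** *Let $N$ be a seminorm on $\mathbb R^d$, let $H=\sum_iN(a_i)$, and let $0<\delta\le1/2$. Let $Z$ be a subset sketch with $m'\ge C'L^4\epsilon^{-4}\log(1/\delta)$ rows, for an absolute constant $C'$. From $ZA$ and the levels, one can compute $\hat H$ such that $H/(1+\epsilon)\le\hat H\le H/(1-\epsilon)$ with probability at least $1-\delta$.*

*Proof.* Let $z_j$ and $\lambda_j$ now denote the rows and levels of $Z$. Put $\psi(r)=\min\{1,\max\{0,r-1\}\}$ and $\mu_0=\epsilon/(32L)$. Define

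$$\Phi(t)=\frac L{m'}\sum_{j=1}^{m'}\psi\Big(\frac{2^{\lambda_j}N(z_jA)}t\Big),\qquad\hat H=\mu_0\inf\{t>0:\Phi(t)\le\mu_0\}.$$

If $H=0$, then $\hat H=0$. Assume from now on that $H>0$.

We first claim that, for any finite family of vectors $x_i$ with $r_i=N(x_i)$,

$$\Big|\psi\Big(N\Big(\sum_ix_i\Big)\Big)-\sum_i\psi(r_i)\Big|\le2\sum_{i\ne j}r_ir_j.\tag{7}$$

Let $s=\sum_ir_i$. If $s\le1$, the left side is zero. Otherwise let $r_1$ be the largest term. Since $\psi$ is $1$-Lipschitz and $0\le\psi(r)\le r$, the left side is at most

$$2(s-r_1)\le2s(s-r_1)\le2\sum_ir_i(s-r_i).$$

This proves (7).

Now fix $t$ with $\mu=H/t\le2\mu_0$. At level $\lambda$, apply (7) to the vectors $2^\lambda a_i/t$ for $i\in R$. By pairwise independence, the right side has expectation at most $2\mu^2$. Also, for $0\le r\le1$,

$$\sum_{\lambda=1}^L2^{-\lambda}\psi(2^\lambda r)=\max\{0,r-2^{-L}\}.$$

Use this identity with $r=N(a_i)/t$ and sum over $i$. We obtain

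$$|\mathbb E\Phi(t)-\mu|\le2L\mu^2+n2^{-L}\le\epsilon\mu_0/2.$$

Consider the two values of $t$ for which $\mu=(1\pm\epsilon)\mu_0$. By Hoeffding's inequality, with probability at least $1-\delta$, the value $\Phi(t)$ is within $\epsilon\mu_0/4$ of its mean at both. Then $\Phi$ is above $\mu_0$ at the smaller $t$ and below $\mu_0$ at the larger. Since $\Phi$ is nonincreasing, the theorem follows. $\square$

## 6 Lower Bounds

The hard matrix has one large entry in each column, which we call a spike. All other entries are $\pm1$. A good subspace reveals information about the spikes, while the small entries keep a sketch from isolating them.

Hiding a large entry among small ones is the idea behind the gap $\ell_\infty$ problem [5]. Letting Bob delete most of Alice's input is in the spirit of [8].

### 6.1 Hidden Spikes

Fix integers $n,s,r\ge1$ and let $d=ns$. Draw the following independently:

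- uniform signs $x_{e,t}$ for $e\in[n]\times[d]$ and $t\in\mathbb Z_r$;
- uniform shifts $\theta_e\in\mathbb Z_r$;
- a uniform map $\rho:[d]\to[n]$ whose fibers $J_i=\rho^{-1}(i)$ all have size $s$.

The spike positions are $P=\{(\rho(j),j):j\in[d]\}$.

Alice knows only $x$. She adds $\sum_tx_{e,t}$ to each entry $e$ and sends the memory state $M$ of the algorithm to Bob.

Bob's knowledge $K$ consists of $\rho$, $\theta$, and the signs $x_{e,t}$ with $e\notin P$ and $t\ne\theta_e$. He subtracts these signs from the corresponding entries, and obtains the output $F$ of the algorithm.

In the final matrix $A$, the entries outside $P$ are $\pm1$. The spike in column $j$ is $w_j=\sum_tx_{(\rho(j),j),t}$. The vector $w$ is independent of $K$. By averaging, we fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this distribution.

**Lemma 6.1.1.** *Suppose that for each fixed $F$ and $\rho$ we are given a set $\mathcal G(F,\rho)$ with $\Pr[w\in\mathcal G(F,\rho)]\le2^{-\Gamma}$. Suppose that an algorithm with $S$ bits of memory outputs an $F$ for which $w\in\mathcal G(F,\rho)$ with probability at least $1/2$. Then*

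$$S\ge\frac nr\Big(\frac\Gamma2-1\Big).$$

*Proof.* Both $F$ and $\rho$ are functions of $(M,K)$. The event $w\in\mathcal G(F,\rho)$ has probability at least $1/2$ under the joint law of $w$ and $(M,K)$. It has probability at most $2^{-\Gamma}$ under the product of their laws. Data processing for relative entropy gives

$$I(w;M\mid K)=I(w;M,K)\ge\Gamma/2-1.$$

It remains to show that $I(w;M\mid K)\le rS/n$. Split the signs at the spikes into $r$ layers $\xi_t=(x_{e,\theta_e+t})_{e\in P}$. Given $K$, these layers are independent and determine $w$. Conditioning on further independent layers cannot decrease the information about one layer. So the chain rule gives

$$I(w;M\mid K)\le\sum_{t\in\mathbb Z_r}I\big(\xi_t;M\mid K,(\xi_u)_{u\ne t}\big).\tag{8}$$

Fix $t$. Put $\theta'_e=\theta_e+t$ for $e\in P$, and $\theta'_e=\theta_e$ otherwise. Then $\theta'$, $\rho$ and $x$ are still independent. Let $y_e=x_{e,\theta'_e}$, and let $K'$ consist of $\theta'$ and all signs other than the $y_e$.

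The conditioning in the $t$-th term of (8) is equivalent to conditioning on $(\rho,K')$, and $\xi_t=y_P$. Moreover, $\rho$ is independent of $(y,M,K')$. Given $K'$, the signs $y_e$ are independent.

Order the entries $e$. For each fixed set $P$, the chain rule and independence give

$$I(y_P;M\mid K')\le\sum_{e\in P}I(y_e;M\mid K',y_{<e}).$$

Each entry lies in $P$ with probability $1/n$. Averaging over $\rho$ bounds the $t$-th term of (8) by $I(y;M\mid K')/n\le S/n$. $\square$

If the ambient dimension exceeds $ns$, we pad the instance with zero columns. Deleting those coordinates from the output does not increase its $\ell_q$ cost. In both proofs below, $ns$ can be taken to be at least half the ambient dimension, so we assume $d=ns$.

### 6.2 Subspaces in $\ell_q$

*Proof of Theorem 3.2(a).* Take $r=k$. We have $s\ge C_0k$, taking $C_0$ to be an integer.

*The optimum is small.* Draw independent uniform vectors $u_1,\dots,u_n\in\{\pm1\}^k$, and put

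$$\hat A_{ij}=w_j\,\langle u_i,u_{\rho(j)}\rangle/k.$$

This matrix has rank at most $k$ and agrees with $A$ at every spike. At any other entry, Khintchine's inequality gives

$$\big(\mathbb E|A_{ij}-\hat A_{ij}|^p\big)^{1/p}\le1+\frac{\sqrt{pk}\cdot\sqrt{pk}}k\le\frac{3p}2.$$

We have $p\le q$ and $d^{1/p}\le2d^{1/q}$. Each row of $A-\hat A$ therefore has expected $\ell_q$ norm at most $3p\,d^{1/q}$. By Markov's inequality, $\Delta^*\le18pn\,d^{1/q}$ with probability at least $5/6$.

The hypothesis on $n$ now shows that, with probability at least $1/2$, the output has cost at most $n\sqrt k\,s^{1/q}/4$. Restrict row $i$ to its spike columns $J_i$. We see that $w$ then lies in

$$\mathcal G(F,\rho)=\Big\{w:\ \sum_i\operatorname{dist}_{\ell_q}\big(w|_{J_i},F|_{J_i}\big)\le\tfrac14\,n\sqrt k\,s^{1/q}\Big\}.$$

*A fixed subspace rarely fits.* Fix $F$ and $\rho$. If $w\in\mathcal G(F,\rho)$, then at least $n/2$ of the summands are at most $\sqrt k\,s^{1/q}/2$. Since $q\ge2$, each of these indices satisfies

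$$k^{-1/2}\operatorname{dist}_{\ell_2}\big(w|_{J_i},F|_{J_i}\big)\le\sqrt s/2.\tag{9}$$

The left side equals $\|x^{(i)}Q_i\|_2$. Here $x^{(i)}$ consists of the $ks$ signs at the spikes of row $i$. The fixed matrix $Q_i$ sums them in blocks of $k$, divides by $\sqrt k$, and projects orthogonally to $F|_{J_i}$. Thus $Q_i$ has operator norm at most $1$, and $\|Q_i\|_F^2\ge s-k\ge s/2$.

For such a matrix and a uniform sign vector $x$, Theorem 2.1 of [17] states that

$$\Pr\big[\,\big|\|xQ_i\|_2-\|Q_i\|_F\big|>t\,\big]\le2e^{-ct^2}$$

for an absolute constant $c>0$. So (9) has probability at most $2e^{-cs/25}$. These events are independent for different $i$. For large $C_0$, a union bound over the sets of rows gives

$$\Pr[w\in\mathcal G(F,\rho)]\le2^n\big(2e^{-cs/25}\big)^{n/2}\le2^{-\Omega(d)}.$$

Lemma 6.1.1 gives $S=\Omega(nd/k)$. $\square$

### 6.3 Lines in $\ell_\infty$

*Proof of Theorem 3.2(b).* Take $r=\lceil8/\delta\rceil$. Choose a constant $s=s(\delta)$ such that $2(1-2^{-r})^s\le2^{-8/\delta}$. Then $n=\Theta_\delta(d)$.

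Every row of $A$ is within $\ell_\infty$ distance $r/2+1$ of $w/2$. A successful output therefore has cost at most

$$(2-\delta)\,n\,(r/2+1)\le(1-\delta/4)\,nr.$$

In particular, at least $\delta n/4$ rows are at distance less than $r$ from $F$. Let $\mathcal G(F,\rho)$ be the set of $w$ for which at least $\delta n/4$ indices $i$ satisfy

$$\operatorname{dist}_{\ell_\infty}\big(w|_{J_i},F|_{J_i}\big)<r.\tag{10}$$

Now fix $\rho$ and $F=\operatorname{span}(u)$, and use the convention $\operatorname{sgn}0=1$. Suppose that (10) is witnessed by a multiple $tu$.

- If $t\ge0$, then no $j\in J_i$ has $w_j=-r\operatorname{sgn}u_j$.
- If $t\le0$, then no $j\in J_i$ has $w_j=r\operatorname{sgn}u_j$.

So (10) has probability at most $2(1-2^{-r})^s\le2^{-8/\delta}$, independently for each $i$. It follows that

$$\Pr[w\in\mathcal G(F,\rho)]\le2^n\cdot2^{-2n}=2^{-n}.$$

Lemma 6.1.1 gives $S\ge n(n/2-1)/r=\Omega_\delta(d^2)$. $\square$
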